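# The barycenter in planar first passage percolation and the exponent 4/7

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the barycenter (Fréchet mean) of a large planar region moves when distances are given by first passage percolation. For directed paths and affine-exponential passage times, the displacement in a region of diameter $n$ has order $n^{4/7}$. After rescaling, it converges in law to the minimizer of a quadratic form plus an explicit fractional Brownian field of Hurst index $1/4$. We obtain the same limit for the undirected metric when the disorder $\varepsilon_n$ is weak, at the scale $(\varepsilon_n n)^{4/7}$. This covers (i) deterministic regions, (ii) the first passage ball and (iii) $k$-means of well separated clusters. All these results follow from a functional central limit theorem for passage times averaged over their endpoint.

## 1. Introduction

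The barycenter of a metric measure space minimizes the mean squared distance to the other points, and the $k$-means do the same with $k$ centers. For a fixed metric and a sampled measure, their consistency goes back to Ziezold [21] and Pollard [18]. Groisman, Jonckheere, Serres and Sued [12] allowed the metric to vary too, and used this to study barycenters in first passage percolation (FPP). They showed that the barycenter of a region of diameter $n$, or of the FPP ball of radius $n$, lies within $o(n)$ of a barycenter for the limiting norm.

Concentration estimates turn this into a rate. Suppose that all passage times are within $n^{\chi}$ of the limiting norm and that the limiting Fréchet function grows quadratically. Then the barycenter moves by $O(n^{(1+\chi)/2})$. The estimates of Kesten [14] and Alexander [1] give $n^{3/4+o(1)}$ in this way, and a small power is saved in rotationally invariant models [2, 6]. The Kardar–Parisi–Zhang value $\chi=1/3$, known in solvable directed models [13], corresponds to $n^{2/3}$, the scale on which geodesics wander. This reasoning gives no lower bound, and we know of no lattice FPP model for which the order of the displacement has been determined.

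We ask what this order is, and what the limit law is. The answer is $n^{4/7}$, for the following reason. Take two points at distance $r$. The difference of their passage times to a far target fluctuates by $r^{1/2}$, and it decorrelates when the target turns by an angle $r^{-1/2}$. Its average over all targets therefore fluctuates by $r^{1/4}$. Moving the center by $r$ costs $r^2/n$ in the same units, and the two effects balance at $r=n^{4/7}$.

We prove this, and identify the limit law, for the vertex passage times $1+\varepsilon(1-\omega_v)$ with $\omega_v$ exponential. For directed paths, $\varepsilon$ can be a small constant (Theorem 3.2). For the undirected metric we need $\varepsilon=\varepsilon_n\to0$ (Theorems 3.3 and 3.6). A logarithmic decay is enough when the region avoids the coordinate axes, which gives a random metric whose barycenter is at distance $n^{4/7+o(1)}$ from the limiting one. We expect the same exponent for undirected FPP with a fixed law, but we do not prove it.

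We take two facts from the solvable theory: a one-point tail bound [13, 16], and the joint law of Busemann functions found by Fan and Seppäläinen [11]. Differences of passage times, as functions of the target, were studied by Basu, Ganguly and Hammond [4] and by Busani [8], whose scaling limit lives in a single window of angle $r^{-1/2}$. Here we have to sum over all such windows, including those next to the axes. Several of our tools are adaptations of known ones. These are Newman's straightness argument [17] (see also [5]), the comparison with stationary increments of [3, 9], and the idea from [7] that averaging reduces influences. Weakly disordered FPP was compared with directed models in [10].

Section 2 states and proves the limit theorem for averaged passage times. Section 3 applies it to barycenters and $k$-means.

## 2. Main results and proofs

### 2.1. Averaged passage times

Let $(\omega_v)_{v\in\mathbb Z^2}$ be independent exponential variables of mean one. A lattice path from $x$ to $y$ is *directed* if it has $|x-y|_1$ edges, so all four orientations are allowed. Let $L(x,y)$ be the largest sum of the $\omega_v$ along such a path, endpoints included. The almost surely unique maximizer is the geodesic $\Pi(x,y)$. The quantity
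$$G(x,y)=L(x,y)-\tfrac12(\omega_x+\omega_y)-|x-y|_1$$
is additive along geodesics.

We write $\overline X=X-\mathbb EX$ and $\Lambda_n=[-n,n]^2\cap\mathbb Z^2$, and $[y]$ denotes the integer point nearest to $y$. A *weight* is a function $w$ supported on $\Lambda_n$ with $|w|\le4n^{-2}$. We put $\|w\|_1=\sum_y|w(y)|$ and
$$A_w(x)=\sum_y w(y)\,\overline G(x,y).$$

For a bounded compactly supported $f\colon\mathbb R^2\to\mathbb R$, let $\rho_f(u)=\int_0^\infty f(tu)\,t\,dt$ and
$$V_f(\xi)=\frac{32}{3\sqrt\pi}\int_{S^1}\rho_f(u)^2\big(\sqrt{|u_1|}+\sqrt{|u_2|}\big)^3\,|\det(\xi,u)|^{1/2}\,du, \tag{2.1}$$
where $du$ is arc length. Let $W_f$ be the continuous centered Gaussian field with $W_f(0)=0$ and $\mathbb E(W_f(\xi)-W_f(\xi'))^2=V_f(\xi-\xi')$. It is an anisotropic fractional Brownian field of Hurst index $1/4$.

**Theorem 2.1.** *Fix $\delta>0$ and let $n^\delta\le R=R_n\le n^{2/3-\delta}$.*

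*(i) For each $q\ge2$ there is $C$ such that, for all weights $w$ and all $x,x'\in\Lambda_n$, with $r=|x-x'|$,*
$$\|A_w(x)-A_w(x')\|_q\le CR^{1/4}\big((r/R)^{1/8}+(r/R)^{1/2}\big). \tag{2.2}$$

*(ii) Let $w_n$ be weights such that $n^2w_n([ny])\to f(y)$ in $L^1(\mathbb R^2)$. Then the field $R^{-1/4}(A_{w_n}(R\xi)-A_{w_n}(0))$, linearly interpolated, converges in law to $W_f(\xi)$, uniformly on compact sets.*

We first collect estimates on geodesics. We then prove the moment bound up to logarithms, and use it to split $A_w$ into nearly independent sectors.

### 2.2. Geodesics and Busemann functions

For $z\in\mathbb R^2$ put
$$m(z)=\min(|z_1|,|z_2|),\qquad g(z)=2\sqrt{|z_1z_2|},\qquad \phi(z)=\tfrac12\log|z_1/z_2|,$$
$$\kappa(z)=\Big(\frac{1+|z|_\infty}{1+m(z)}\Big)^{1/2},\qquad \sigma(z)=\kappa(z)(1+m(z))^{1/3}.$$
The number $\phi$ parametrizes the directions in each quadrant. If $m(z)\ge1$, then $\kappa(z)$ is comparable to $e^{|\phi(z)|}$.

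Throughout, $n$ is large and $K=\log^2n$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-A})$ for every $A$, uniformly in the parameters. We write $X\prec Y$ if $X\le C(\log n)^CY$, w.o.p. when $X$ is random. All our variables have polynomially bounded moments, so such estimates pass to $L^q$ norms.

**Tails.** The last passage time across an $a\times b$ array, $a\ge b$, has the law of $\|X\|^2$ for a $b\times a$ standard complex Gaussian matrix $X$ [13]. It satisfies
$$\mathbb P\big(|L-(\sqrt a+\sqrt b)^2|>t\,a^{1/2}b^{-1/6}\big)\le Ce^{-ct}.$$
This follows from [16, Theorem 2] for deviations up to $(\sqrt a+\sqrt b)^2$, and from Gaussian concentration of $\|X\|$ beyond that. Hence, for all $x,y\in\mathbb Z^2$ and $t>0$,
$$\mathbb P\big(|G(x,y)-g(y-x)|>t\,\sigma(y-x)\big)\le Ce^{-ct}. \tag{2.3}$$
Let $\mathcal G$ be the event that $\omega_v\le K$ for all $|v|\le n^2$ and that
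$$|G(u,v)-g(v-u)|\le\sigma(v-u)\log^2(n+|u|+|v|)\quad\text{for all }u,v\in\mathbb Z^2.$$
By a union bound, $\mathcal G$ holds w.o.p.

**Busemann functions.** The following facts are from [11, Theorem 2.1 and Section 3], after a reflection. For each $\phi\in\mathbb R$, the limit
$$B_\phi(x,x')=\lim_{j\to\infty}\big(L(x,y_j)-L(x',y_j)\big),\qquad y_j=[j(e^\phi,e^{-\phi})],$$
exists almost surely. Along a row, the increments $B_\phi(x,x+e_1)$ are independent exponentials of mean $1+e^{-\phi}$, and they are nonincreasing in $\phi$. Along a column, the increments are independent exponentials of mean $1+e^{\phi}$, and they are nondecreasing in $\phi$.

For two directions with row means $\lambda<\lambda'$, the two sequences of row increments, read from right to left, have the joint law of $(S_i,\tilde I_i)_{i\in\mathbb Z}$. Here all the $S_i$ and $I_i$ are independent exponentials, of means $\lambda$ and $\lambda'$ respectively, and
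$$\tilde I_i=I_i+J_i-J_{i-1},\qquad J_i=S_i+\max_{j\ge0}\sum_{l=1}^{j}(S_{i-l}-I_{i-l+1}). \tag{2.4}$$

The first lemma says that geodesics are straight, uniformly up to the axes.

**Lemma 2.2.** *On $\mathcal G$, let $x\in\Lambda_{10n}$ and $y\in\mathbb Z^2$ satisfy $|\phi(y-x)|\le2\log n$. If $v\in\Pi(x,y)$ and $m=m(v-x)\ge K^4$, then*
$$|\phi(v-x)-\phi(y-x)|\le C\log^2(nm)\,m^{-1/3}.$$
*Moreover, $\kappa(v-x)\le CK^2\kappa(y-x)$ for every $v\in\Pi(x,y)$.*

*Proof.* Take $x$ as the origin and $y$ in the first quadrant. Let $u\in\Pi(0,y)$ satisfy $h=m(u)\ge K^4$ and $|\phi(u)|\le3\log n$. By symmetry assume $\theta=u_2/u_1\le1$, and put $\Psi(z)=\sqrt{\theta z_1}-\sqrt{z_2}$. For $0\le z\le u$,
$$\sqrt\theta\,g(z)=\theta z_1+z_2-\Psi(z)^2,\qquad \sqrt\theta\,\sigma(z)\le C\big(h^{1/3}+|\Psi(z)|\big).$$
Indeed, if $\theta z_1/z_2\in[1/4,4]$ then $\sqrt\theta\,\sigma(z)\le Cz_2^{1/3}$. Otherwise $\sqrt\theta\,\sigma(z)\le1+\sqrt{\theta z_1}+\sqrt{z_2}\le1+3|\Psi(z)|$.

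For $v\in\Pi(0,u)$ we have $G(0,u)=G(0,v)+G(v,u)$. Since $\Psi(u)=0$, on $\mathcal G$ this gives
$$\Psi(v)^2+\Psi(u-v)^2\le C\log^2(nh)\big(h^{1/3}+|\Psi(v)|+|\Psi(u-v)|\big).$$
Thus $|\Psi(v)|\le C\log^2(nh)h^{1/6}$. Since $\Psi(v)/\sqrt{v_2}=e^{\phi(v)-\phi(u)}-1$, we obtain
$$|\phi(v)-\phi(u)|\le C\log^2(nh)\,h^{-1/3}=o(1)\quad\text{if }v\ge u/2. \tag{2.5}$$

Set $u^0=y$, and let $u^{j+1}$ be the first vertex of the geodesic that is at least $u^j/2$ in both coordinates. As long as $m(u^j)\ge K^4$, (2.5) gives $m(u^{j+1})\le\frac23m(u^j)$. The errors in (2.5) therefore sum to at most a constant times the last one. This keeps $|\phi(u^j)|\le3\log n$ along the induction and proves the first claim.

The second claim follows when $m(v)\ge K^4$. Otherwise $v\le v'$, where $v'$ is the first vertex with $m(v')\ge K^4$, or $y$ if there is none. Then $\kappa(v)^2\le1+|v'|_\infty\le CK^4\kappa(y)^2$. ∎

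**Lemma 2.3.** *Let $x,x'\in\Lambda_{10n}$ and $|y|\le n^3$. Put $r=|x-x'|$, $m=m(y-x)$, $\kappa=\kappa(y-x)$ and $\Delta=\overline G(x,y)-\overline G(x',y)$.*

*(i) If $y\ge x$, $m\ge\max(K^5,r^{3/2})$ and $|\phi-\phi(y-x)|\le m^{-1/3}$, then*
$$|\Delta|\prec\kappa r^{1/2},\qquad \mathbb E\,|\Delta-\overline B_\phi(x,x')|\prec1+\kappa r\,m^{-1/3}.$$

*(ii) If $r=1$, then $|G(x,y)-G(x',y)|\prec\kappa$.*

*Proof.* (i) Seen from any point within distance $r$ of $x$, the direction of $y$ is $\phi+O(m^{-1/3})$. By additivity and symmetry, it is therefore enough to treat $x'=x+re_1$. Let $\phi_\pm=\phi\pm C_0Km^{-1/3}$ with $C_0$ large, and let $y^\pm$ be very distant points in these directions.

By Lemma 2.2, on $\mathcal G$ the geodesic $\Pi(x,y^+)$ enters $\{v\ge y\}$ on the row of $y$. Hence it meets $\Pi(x',y)$, and exchanging the two paths at a common vertex gives
$$L(x,y^+)+L(x',y)\le L(x,y)+L(x',y^+).$$
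In the same way $\Pi(x',y^-)$ meets $\Pi(x,y)$. Letting $y^\pm\to\infty$, we get
$$B_{\phi_+}(x,x')\le L(x,y)-L(x',y)\le B_{\phi_-}(x,x'). \tag{2.6}$$
The variable $B_\phi(x,x')$ lies between the same bounds. Each bound is a sum of $r$ independent exponentials of mean at most $C\kappa$, and their expectations differ by at most $CK\kappa rm^{-1/3}\le CK\kappa r^{1/2}$. This gives the second estimate, and Bernstein's inequality gives the first.

(ii) If $m\ge K^5$, use (2.6) after a reflection. If $m<K^5$, use $\mathcal G$ together with $\sigma(y-x)\prec\kappa$ and $|g(y-x)-g(y-x')|\le C\kappa$. ∎

Next we compute the covariance $\Gamma_k(\phi,\phi')=\operatorname{Cov}\big(B_\phi(0,ke_1),B_{\phi'}(0,ke_1)\big)$.

**Lemma 2.4.** *Let $\lambda=1+e^{-\phi}$. For $|\phi-\phi'|\le1/2$,*
$$0\le\Gamma_k(\phi,\phi')\le C\min\big(\lambda^2k,\ e^{2|\phi|}|\phi-\phi'|^{-2}\big).$$
*If $\phi$ is fixed, $k\to\infty$ and $\sqrt k(\phi'-\phi)\to b\ne0$, then $\Gamma_k/k$ has a limit $\psi_\phi(b)$, and*
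$$\int_{\mathbb R}\psi_\phi(b)\,db=\frac{16}{3\sqrt\pi}\,\lambda^3e^{\phi}.$$

*Proof.* Rescale (2.4) so that the two means are $1$ and $1+t$. Then $t$ is comparable to $|\phi-\phi'|/(1+e^\phi)$, and asymptotic to it as $\phi'\to\phi$. The sequence $I$ and the variable $J_0$ are independent of $S_1,\dots,S_k$. So the rescaled covariance is $\operatorname{Cov}(S_1+\dots+S_k,J_k)$.

Let $\nu$ be the maximizing index $j$ in the formula for $J_k$. A standard exponential $S$ satisfies $\operatorname{Cov}(S,F(S))=\mathbb E[SF'(S)]$ for Lipschitz $F$. Hence the rescaled covariance equals
$$\mathbb E\sum_{l=0}^{\min(\nu,k-1)}S_{k-l}. \tag{2.7}$$
This lies between $0$ and $k$. It is also at most $2\mathbb E\nu+C$, because $\sup_j\sum_{l=0}^{j}(S_{k-l}-2)$ is integrable.

The index $\nu$ is the time of the maximum of a random walk with drift $-t$ and variance $1+(1+t)^2$. By Sparre Andersen's identity, it has the law of the number of positive terms of that walk. Thus $\mathbb E\nu\le\sum_{j\ge1}e^{-ct^2j}\le Ct^{-2}$, which proves the bound.

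By Donsker's theorem and the same tail estimate, $t^2\nu$ converges in law as $t\to0$ to the time $\Theta$ that $\sqrt2\,\mathsf B_s-s$ spends above zero, where $\mathsf B$ is a Brownian motion. By time inversion, the last zero of this process has the law of $2\mathsf Z^2$, with $\mathsf Z$ standard normal. Before that zero the process is a Brownian bridge, which is positive for a uniformly distributed fraction of the time. Hence
$$\mathbb E\sqrt\Theta=\sqrt2\cdot\sqrt{2/\pi}\cdot\tfrac23=\frac4{3\sqrt\pi}.$$
By (2.7) and the law of large numbers, $\psi_\phi(b)=\lambda^2\,\mathbb E\min\big(1,(1+e^\phi)^2\Theta/b^2\big)$. Its integral is $4\lambda^2(1+e^\phi)\mathbb E\sqrt\Theta$, as claimed. ∎

### 2.3. Moment bounds up to logarithms

For $U\subset\mathbb Z^2$, let $\mathbb E_U$ denote integration over $(\omega_v)_{v\in U}$. Let $\mathcal C_s(x)=\{v:m(v-x)\le s\}$ be the cross of half-width $s$ centered at $x$.

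**Proposition 2.5.** *Let $q\ge2$, let $w$ be a weight, and let $x,x'\in\Lambda_n$.*

*(i) If $s\ge1$ and $U\subset\mathcal C_s(x)$, then $\|A_w(x)-\mathbb E_UA_w(x)\|_q\prec\|w\|_1^{1/2}s^{1/6}$. In particular $\|A_w(x)\|_q\prec n^{1/6}$.*

*(ii) $\|A_w(x)-A_w(x')\|_q\prec\|w\|_1^{1/2}|x-x'|^{1/4}$.*

*Proof.* We use two general estimates. First, partition $U$ into blocks, and let $X^b$ be the value of a variable $X$ after block $b$ is resampled. Revealing the blocks one at a time and applying the inequalities of Burkholder and Minkowski gives
$$\|X-\mathbb E_UX\|_q^2\le C_q\sum_b\|X-X^b\|_q^2. \tag{2.8}$$
In estimating $X-X^b$ we may assume that both environments lie in $\mathcal G$. Note that $G(x,y)$ does not change if its geodesic avoids the block in both environments.

Second, let $\mathcal S$ be the set of $y\in\Lambda_n$ for which $\phi(y-x)$ lies in a given interval of length $\eta\in[1/n,3]$. Then
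$$\sum_{y\in\mathcal S}\kappa(y-x)^2\le C\eta n^2,\qquad\Big(\sum_{y\in\mathcal S}|w(y)|\kappa(y-x)\Big)^2\le C\eta\sum_{y\in\mathcal S}|w(y)|. \tag{2.9}$$
To see this, suppose by symmetry that the interval contains some $\phi_0\ge0$. Then $\kappa^2\le Ce^{2\phi_0}$ on $\mathcal S$, and $\mathcal S$ meets at most $Cne^{-2\phi_0}$ rows, each in at most $C\eta n$ points. The second inequality follows from the first by Cauchy–Schwarz.

(i) Resample any subset of $\mathcal C_h(x)$, with $h\ge K^4$, and call the new passage times $G'$. Let $v$ be the first vertex of $\Pi(x,y)$ outside $\mathcal C_h(x)$, or $y$ if there is none. The geodesic does not return to the cross after $v$. So, by Lemma 2.2,
$$G(x,y)-G'(x,y)\le G(x,v)-G'(x,v)\le CK\sigma(v-x)\le CK\kappa(y-x)h^{1/3}. \tag{2.10}$$
The same holds with the two environments exchanged.

Take as blocks the set $U\cap\mathcal C_{K^4}(x)$ and the sets
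$$\{v\in U:\ h<m(v-x)\le2h,\ \ h^{1/3}\phi(v-x)\in[i,i+1)\},$$
for $i\in\mathbb Z$ and $h=2^jK^4\le\min(s,2n)$, $j\ge0$. Vertices outside $\Lambda_n$ play no role. The first block contributes $\prec\|w\|_1$ to (2.8), by (2.10), Cauchy–Schwarz and $\sum_{y\in\Lambda_n}\kappa(y-x)^2\le Cn^2\log n$.

By Lemma 2.2, block $(h,i)$ affects only targets in the set $\mathcal S_{h,i}$ where $|h^{1/3}\phi(y-x)-i|\le CK$. By (2.9) and (2.10), it contributes $\prec h^{1/3}\sum_{\mathcal S_{h,i}}|w|$. For a given $h$, each $y$ belongs to $O(K)$ of these sets. Summing over $i$ and $h$ gives $\prec s^{1/3}\|w\|_1$, as required. The last claim is the case $s=2n$.

(ii) Let $r=|x-x'|$, $X=A_w(x)-A_w(x')$, $s=K^5r^{3/2}$ and $U=\mathcal C_s(x)\subset\mathcal C_{2s}(x')$. Since $X$ is centered, Jensen's inequality gives
$$\|X\|_q\le\|X-\mathbb E_UX\|_q+\|X-\mathbb E_{U^c}X\|_q.$$
Part (i) bounds the first term. For the second, cut $U^c$ into the blocks where $r^{1/2}\phi(v-x)\in[i,i+1)$.

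If $y\in U$, the geodesics from $x$ and $x'$ to $y$ stay in $U$. If $y\notin U$, Lemma 2.2 shows that their vertices $v\notin U$ satisfy
$$|\phi(v-x)-\phi(y-x)|\le C(Ks^{-1/3}+r/s), \tag{2.11}$$
which is at most $r^{-1/2}$. So block $i$ affects only targets $y\notin U$ with $r^{1/2}\phi(y-x)\in[i-1,i+2]$. By Lemma 2.3(i), it changes $G(x,y)-G(x',y)$ by $\prec\kappa(y-x)r^{1/2}$. By (2.9), the sum in (2.8) is $\prec r\cdot r^{-1/2}\|w\|_1$. ∎

### 2.4. Proof of Theorem 2.1

Let $n^{\delta/2}\le r\le n^{2/3-\delta/2}$ and $x_0\in\Lambda_n$. Consider
$$Z(w)=\sum_jc_j\big(A_w(x_0)-A_w(x_j)\big),$$
where the number of terms and the coefficients are fixed, $x_j\in\Lambda_n$ and $|x_j-x_0|=O(r)$. Let $\gamma>0$ be small in terms of $\delta$. Constants in exponents do not depend on $\gamma$.

*Step 1. Nearly independent sectors.* Put
$$s=r^{3/2-\gamma},\qquad\eta=r^{-1/2+2\gamma},\qquad U=\mathcal C_s(x_0).$$
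Let $w'$ be the restriction of $w$ to $\{m(y-x_0)\ge nr^{-\gamma}\}$, so that $\|w-w'\|_1\le Cr^{-\gamma}$. Cut each quadrant around $x_0$ into sectors $\mathcal S_i$ on which $\phi(v-x_0)/\eta\in[i,i+1)$. We leave the quadrant out of the notation, and write $i\sim j$ for sectors of the same quadrant with $|i-j|\le2$.

Let $Z_i=Z(w'\mathbf 1_{\mathcal S_i})$ and $p_i=\|w'\mathbf 1_{\mathcal S_i}\|_1$. By (2.9), $p_i\le C\eta$. Let $Y_i$ be the conditional expectation of $Z_i$ given the environment in $\mathcal S_i^*\setminus U$, where $\mathcal S_i^*=\mathcal S_{i-1}\cup\mathcal S_i\cup\mathcal S_{i+1}$. The $Y_i$ are centered, and form four independent $2$-dependent sequences.

With the present $s$, the right side of (2.11) is less than $\eta$. So on $\mathcal G$ all geodesics entering $Z_i$ stay in $U\cup\mathcal S_i^*$, and w.o.p. resampling everything else leaves $Z_i$ unchanged. Hence $\|\mathbb E_UZ_i-Y_i\|_q\le n^{-10}p_i$. Proposition 2.5, applied to the weights $w'\mathbf 1_{\mathcal S_i}$, $w'$ and $w-w'$, now gives
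$$\|Y_i\|_q\le\|Z_i\|_q\prec p_i^{1/2}r^{1/4},\qquad\|Z_i-Y_i\|_q\prec p_i^{1/2}r^{1/4-\gamma/6},$$
$$\Big\|Z(w)-\sum_iY_i\Big\|_q\prec r^{1/4-\gamma/6}. \tag{2.12}$$
Since $r$ is at least a power of $n$, it follows that for $q>2$
$$\sum_i\|Y_i\|_q^q=o(r^{q/4}),\qquad\sum_{i\sim j}|\operatorname{Cov}(Y_i,Y_j)-\operatorname{Cov}(Z_i,Z_j)|=o(r^{1/2}). \tag{2.13}$$

*Step 2. The variance.* Take $Z=A_w(x_0)-A_w(x)$ with $z=x-x_0$. By reflection it is enough to consider the first quadrant. We write sums over targets as integrals over $y\in\mathbb R^2$, and put $\Delta(y)=\overline G(x_0,[y])-\overline G(x,[y])$.

Let $[y]$ and $[y']$ lie in the support of $w'$, in sectors $i\sim j$. Put $\phi=\phi(y-x_0)$ and $\phi'=\phi(y'-x_0)$. Then $|\phi-\phi'|\le4\eta$ and $e^{2|\phi|}\le Cr^\gamma$. Project $x$ onto the row of $x_0$ along the direction $\phi$:
$$x^*=x_0+ke_1,\qquad k=k(\phi)=z_1-[e^{2\phi}z_2].$$

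The points $x$ and $x^*$ are ordered. Call them $p\le p'$ and put $\zeta=p'-p$. By superadditivity, $B_{\phi'}(p,p')\ge L(p,p')-\omega_{p'}$. By (2.3), the difference of the two sides has mean
$$\Big(\sqrt{e^{-\phi'}\zeta_1}-\sqrt{e^{\phi'}\zeta_2}\Big)^2+O(\sigma(\zeta))\le r^{1/3+C\gamma},$$
because $\zeta_1=e^{2\phi}\zeta_2+O(1)$ and $\zeta_2=O(r)$. Using (2.3) again, we get $\mathbb E|\overline B_{\phi'}(x,x^*)|\le r^{1/3+C\gamma}$.

We also have $rn^{-1/3}\le r^{1/2-\delta/4}$. So Lemma 2.3(i) yields
$$\mathbb E\,|\Delta(y')-\overline B_{\phi'}(x_0,x^*)|\le r^{1/2-\delta/4+C\gamma}.$$
Both variables here are w.o.p. at most $r^{1/2+C\gamma}$ in absolute value. The same statements hold for $(y,\phi)$ in place of $(y',\phi')$. Therefore
$$\operatorname{Cov}(\Delta(y),\Delta(y'))=\Gamma_{|k|}(\phi,\phi')+O(r^{1-\delta/4+C\gamma}).$$
The pairs $(y,y')$ have total weight $\sum_{i\sim j}p_ip_j\le C\eta$. For small $\gamma$, these errors add up to $o(r^{1/2})$.

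Let $a_n(\phi)$ be the density of the image of $w'([y])\,dy$, restricted to the quadrant, under $y\mapsto\phi(y-x_0)$. Then $|a_n(\phi)|\le Ce^{-2|\phi|}$, and the same bound holds with $|w'|$ in place of $w'$. Since $|k|\le Cr(1+e^{2\phi})$, Lemma 2.4 gives
$$0\le\Gamma_{|k|}(\phi,\phi')\le Ce^{|\phi|+|\phi'|}\min(r,|\phi-\phi'|^{-2}). \tag{2.14}$$
Integrating this bound, we find
$$\sum_{i\sim j}|\operatorname{Cov}(Z_i,Z_j)|\le Cr^{1/2}. \tag{2.15}$$
Pairs with $|\phi-\phi'|\ge\eta$ contribute $O(1/\eta)=o(r^{1/2})$ to the integral. So the first quadrant's share of $\sum_{i\sim j}\operatorname{Cov}(Z_i,Z_j)$ is
$$\iint_{|\phi-\phi'|\le1/2}a_n(\phi)\,a_n(\phi')\,\Gamma_{|k(\phi)|}(\phi,\phi')\,d\phi\,d\phi'+o(r^{1/2}). \tag{2.16}$$

Now let $w=w_n$ be as in (ii), and suppose that $x_0=o(n)$ and $z/r\to\xi\ne0$. Then $a_n$ converges in $L^1$ to the density $a$ defined in the same way from $f$. By the pointwise bound on $a_n$, also $e^{|\phi|}a_n\to e^{|\phi|}a$ in $L^2$. By (2.14) and Young's inequality, the bilinear form in (2.16), divided by $r^{1/2}$, is uniformly bounded for this weighted $L^2$ norm. We may thus replace $a_n$ by $a$, and assume that $a$ is continuous with compact support.

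Substitute $\phi'=\phi+t/\sqrt r$. By Lemma 2.4 and dominated convergence, (2.16) divided by $r^{1/2}$ tends to
$$\frac{16}{3\sqrt\pi}\int a(\phi)^2(1+e^{-\phi})^3e^{\phi}\,|\xi_1-e^{2\phi}\xi_2|^{1/2}\,d\phi.$$
For the unit vector $u$ in direction $\phi$, we have $e^{2\phi}=u_1/u_2$, $|d\phi|=du/(2u_1u_2)$ and $a(\phi)=2u_1u_2\rho_f(u)$. The last integral is therefore the first quadrant's share of (2.1). With (2.12) and (2.13), we conclude that
$$r^{-1/2}\operatorname{Var}\big(A_{w_n}(x)-A_{w_n}(x_0)\big)\to V_f(\xi). \tag{2.17}$$

*Step 3. Conclusion.* Apply Rosenthal's inequality to the $Y_i$ with $i$ in each residue class modulo $3$. By (2.12), (2.13) and (2.15),
$$\|A_w(x)-A_w(x')\|_q\le Cr^{1/4}\quad\text{if }r=|x-x'|\in[n^{\delta/2},n^{2/3-\delta/2}].$$
Outside this range, $r/R$ or $R/r$ is at least $n^{\delta/2}$, and (2.2) follows from Proposition 2.5(ii). This proves (i). It also gives tightness in (ii), by Kolmogorov's criterion with $q=32$.

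Take $r=R$. The covariances converge by (2.17) and polarization. By (2.12) and (2.13), each linear combination of increments is, up to a negligible error, a sum of $2$-dependent variables that satisfy Lyapunov's condition for $q=3,4$. It is therefore asymptotically normal [19, Theorem 3.6], or tends to zero if its limiting variance vanishes. This proves (ii). ∎

## 3. Applications

Give each vertex the passage time $\tau_v=1+\varepsilon(1-\omega_v)$, and each edge the average of the times of its endpoints.

Let $D\subset(-1,1)^2$ be an open set that satisfies $D=-D$ and meets all four open quadrants. We assume that $D$ is bounded by finitely many disjoint piecewise $C^1$ Jordan curves, whose arcs meet the coordinate axes transversally or not at all. Examples are the square, the disc, the $\ell^1$ ball, and a symmetric union of four small discs. Let $\mu_n$ be the uniform measure on $\mathbb X_n=nD\cap\mathbb Z^2$.

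### 3.1. Directed first passage percolation

The least cost of a directed path from $x$ to $y$ is
$$\vec T(x,y)=|x-y|_1-\varepsilon G(x,y).$$
It is symmetric, but need not satisfy the triangle inequality. Its large-scale approximation is $N_\varepsilon(y-x)$, where $N_\varepsilon(z)=|z|_1-\varepsilon g(z)$. The limiting Fréchet function is
$$\Phi_\varepsilon(x)=\int_DN_\varepsilon(y-x)^2\,dy.$$

**Lemma 3.1.** *There are $\varepsilon_0\in(0,1/2)$ and $c>0$ such that the following holds for $0\le\varepsilon\le\varepsilon_0$. The function $\Phi_\varepsilon$ is $C^2$ near $0$, with a Hessian jointly continuous in $(\varepsilon,x)$, and $\Phi_\varepsilon(x)-\Phi_\varepsilon(0)\ge c|x|^2$ on $[-1,1]^2$.*

*Proof.* Write $\Phi_\varepsilon=\Phi_0+\varepsilon P_1+\varepsilon^2P_2$. All three coefficients are even and continuous. By the divergence theorem, with $\mathbf n$ the outer normal,
$$\partial_i\partial_j\Phi_\varepsilon(x)=\int_{\partial D}\partial_i(N_\varepsilon^2)(y-x)\,\mathbf n_j(y)\,ds(y).$$
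The integrand is at most $C\sum_l|y_l-x_l|^{-1/2}$. By transversality it is bounded in $L^{3/2}(ds)$ for $x$ near $0$, hence uniformly integrable. So the three coefficients are $C^2$ near $0$, and $|P_l(x)-P_l(0)|\le C|x|^2$.

The function $\Phi_0$ is convex, and its Hessian at $0$ dominates $2\int_D\mathsf s\,\mathsf s^{\top}dy$, where $\mathsf s=(\operatorname{sgn}y_1,\operatorname{sgn}y_2)$. This matrix is positive definite because $D$ meets every quadrant. The growth bound follows for $\varepsilon=0$, and then for small $\varepsilon$. ∎

Let $Q_\varepsilon=\nabla^2\Phi_\varepsilon(0)$ and $f_\varepsilon=N_\varepsilon\mathbf 1_D$, and define
$$\xi_\varepsilon^*=\operatorname*{argmin}_{\xi\in\mathbb R^2}\Big\{\tfrac12\langle\xi,Q_\varepsilon\xi\rangle-2W_{f_\varepsilon}(\xi)\Big\}.$$
The minimum is attained because $W_{f_\varepsilon}$ grows sublinearly. The minimizer is almost surely unique because the increments have positive variance [15, Lemma 2.6]. It is almost surely nonzero, by the law of the iterated logarithm for the fractional Brownian motion obtained by restricting $W_{f_\varepsilon}$ to a line.

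**Theorem 3.2.** *Let $n^{-1+\delta}\le\varepsilon_n\le\varepsilon_0$ for some $\delta>0$, and suppose that $\varepsilon_n\to\varepsilon$. Let $b_n$ minimize $F_n(x)=\sum_{y\in\mathbb X_n}\vec T(x,y)^2$ over $\Lambda_n$, where the disorder is $\varepsilon_n$. Then*
$$\frac{b_n}{(\varepsilon_nn)^{4/7}}\longrightarrow\xi_\varepsilon^*\quad\text{in law.}$$

In particular, for a fixed $\varepsilon\in(0,\varepsilon_0]$ the barycenter is at distance of exact order $n^{4/7}$ from the origin.

*Proof.* Put $N=N_{\varepsilon_n}$ and $R=(\varepsilon_nn)^{4/7}$. Define
$$h(z)=(\mathbb E\vec T(0,z))^2,\qquad M_n(x)=\sum_{y\in\mathbb X_n}h(y-x),\qquad H_n(x)=A_{w^x}(x),$$
where $w^x(y)=n^{-3}N(y-x)\mathbf 1_{\mathbb X_n}(y)$. By (2.3), $\mathbb E\vec T(x,y)=N(y-x)+O(\varepsilon_n\sqrt n)$ for $x,y\in\Lambda_n$. On $\mathcal G$ we also have $|\overline G(x,y)|\le CK\sqrt n$. Expanding the square gives, uniformly on $\Lambda_n$,
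$$F_n(x)=M_n(x)-2\varepsilon_nn^3H_n(x)+O(K^2\varepsilon_n^2n^3). \tag{3.1}$$

*Step 1. The deterministic term.* Let $\beta=1+\varepsilon_n\sqrt n$. The value $h(z)$ differs by $O(n\beta)$ from the integral of $N^2$ over the unit square centered at $z$. Only $O(n|x|)$ terms survive in
$$M_n(x)-M_n(0)=\sum_{z\in\mathbb X_n-x}h(z)-\sum_{z\in\mathbb X_n}h(z).$$
So replacing these sums by integrals costs $O(n^2\beta|x|)$. The union of the unit squares centered in $\mathbb X_n$ differs from $nD$ by a set of area $O(n)$, on which $|N(y-x)^2-N(y)^2|\le Cn\beta|x|$. Hence
$$M_n(x)-M_n(0)=n^4\big(\Phi_{\varepsilon_n}(x/n)-\Phi_{\varepsilon_n}(0)\big)+O(n^2\beta|x|). \tag{3.2}$$

*Step 2. The random term.* With $r=|x-x'|$, write
$$H_n(x)-H_n(x')=\big(A_{w^{x'}}(x)-A_{w^{x'}}(x')\big)+A_{w^x-w^{x'}}(x).$$
Since $|w^x-w^{x'}|\le Cn^{-2}\sqrt{r/n}$, Proposition 2.5(i) bounds the $L^q$ norm of the last term by $\prec r^{1/2}n^{-1/3}\le Cr^{1/4}n^{-1/12}$. So $H_n$ satisfies (2.2). By Theorem 2.1 for the weights $w^0$, the field
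$$W_n(\xi)=R^{-1/4}\big(H_n(R\xi)-H_n(0)\big)$$
converges in law to $W_{f_\varepsilon}$, uniformly on compact sets. Chaining (2.2) with $q=32$ also gives
$$\mathbb E\sup_{|\xi|\le t}|W_n(\xi)|\le Ct^{1/2},\qquad t\ge1, \tag{3.3}$$
where $R\xi$ ranges over $\Lambda_n$.

*Step 3. The minimizer.* We have $\varepsilon_nn=R^{7/4}$, so $K^2\varepsilon_n^2n/R^2\le K^2R^{-1/4}$ and $\beta/R\le2R^{-1/8}$. Both tend to zero. By (3.1) and (3.2), on $\mathcal G$ and uniformly in $R\xi\in\Lambda_n$,
$$\frac{F_n(R\xi)-F_n(0)}{n^2R^2}=\frac{n^2}{R^2}\Big(\Phi_{\varepsilon_n}\big(\tfrac{R\xi}n\big)-\Phi_{\varepsilon_n}(0)\Big)-2W_n(\xi)+o(1+|\xi|^2). \tag{3.4}$$
By Lemma 3.1, the first term on the right is at least $c|\xi|^2$, and it converges locally uniformly to $\frac12\langle\xi,Q_\varepsilon\xi\rangle$.

If $2^j\le|b_n|/R\le2^{j+1}$ with $j$ large, then (3.4) forces $\sup_{|\xi|\le2^{j+1}}|W_n|\ge c'4^j$. By (3.3), this has probability $O(2^{-3j/2})$. Thus $b_n/R$ is tight, and the argmin continuous mapping theorem [20, Theorem 3.2.2] finishes the proof. ∎

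### 3.2. Undirected first passage percolation

Replace $\tau_v$ by $\max(\tau_v,1/2)$, and let $T(x,y)$ be the least cost of an arbitrary lattice path from $x$ to $y$. Then $T$ is a metric on $\mathbb Z^2$.

**Theorem 3.3.** *There is an absolute constant $C_1$ with the following property. Let $\varepsilon_n\ge n^{-1+\delta}$ for some $\delta>0$, and assume one of the following:*

*(a) $\varepsilon_n\le n^{-1/2}(\log n)^{-C_1}$;*

*(b) $\varepsilon_n\le(\log n)^{-C_1}$, and the closure of $D$ does not meet the coordinate axes.*

*Then the Fréchet mean of $(\mathbb Z^2,T,\mu_n)$, divided by $(\varepsilon_nn)^{4/7}$, converges in law to $\xi_0^*$.*

If $0\in D$, this point belongs to $\mathbb X_n$ with probability tending to one. It is then the Fréchet mean of $(\mathbb X_n,T,\mu_n)$, as in [12]. The proof rests on the following comparison.

**Lemma 3.4.** *Fix $c>0$. Under the bound on $\varepsilon_n$ in (a), w.o.p. $T(x,y)=\vec T(x,y)$ for all $x,y\in\Lambda_n$. Under the bound in (b), the same holds for all $x,y\in\Lambda_n$ with $m(y-x)\ge cn$.*

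*Proof.* On $\mathcal G$ the truncation of $\tau_v$ is inactive in $\Lambda_{10n}$, so $T\le\vec T$ on $\Lambda_n$. All truncated passage times lie in $[1/2,1+\varepsilon_n]$, so $T$-geodesics between points of $\Lambda_n$ stay in $\Lambda_{10n}$.

Call an edge $uu'$ of $\Lambda_{10n}$ *good for $z$* if $\varepsilon_n|G(u,z)-G(u',z)|\le1$. If $u'$ is its endpoint nearer to $z$, then
$$0\le\vec T(u,z)-\vec T(u',z)\le\tfrac12(\tau_u+\tau_{u'}).$$
The first inequality follows from goodness. The second holds because the edge can be added to any directed path from $u'$ to $z$. Hence a path from $v$ to $v'$ whose edges are good for $z$ costs at least $|\vec T(v,z)-\vec T(v',z)|$.

In case (a), $\kappa(y-u)\le C\sqrt n$ on $\Lambda_{10n}$. By Lemma 2.3(ii), every edge is good for $y$ when $C_1$ is large. So $T(x,y)\ge\vec T(x,y)$.

In case (b), assume $y\ge x$. Choose $z^\pm\ge x$ at distance about $n^2$, with $\phi(z^\pm-x)=\phi(y-x)\pm1+o(1)$. Since $\kappa(z^\pm-u)$ is bounded on $\Lambda_{10n}$, every edge is good for $z^\pm$. So a path in $\Lambda_{10n}$ from $x$ to a vertex $v\in\Pi(x,z^\pm)$ costs at least
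$$\vec T(x,z^\pm)-\vec T(v,z^\pm)=\vec T(x,v).$$

Let $\mathcal W$ be the closed wedge between $\Pi(x,z^-)$ and $\Pi(x,z^+)$. By Lemma 2.2 it contains $y$, and $\kappa(u-x)\le CK^2$ on its two sides. The same bound holds inside it, since on a segment of an antidiagonal $\kappa$ is largest at an endpoint. So all edges of $\mathcal W\cap\Lambda_{10n}$ are good for $x$.

Take a $T$-geodesic from $x$ to $y$, and let $v$ be its last vertex on a side of $\mathcal W$. The part up to $v$ costs at least $\vec T(x,v)$. The rest lies in $\mathcal W$, so it costs at least $\vec T(x,y)-\vec T(x,v)$. ∎

*Proof of Theorem 3.3.* On $\mathcal G$ we have $T(x,y)=(1+o(1))|x-y|_1$ for points within $O(n)$ of the origin, and $T(x,y)\ge|x-y|_1/2$ everywhere. The only minimizer of $\Phi_0$ is $0$. So the minimizers for $T$ and for $\vec T$ are both $o(n)$. By Lemma 3.4, the two Fréchet functions agree w.o.p. on $\{|x|\le c'n\}$ for some $c'>0$. Their minimizers therefore coincide, and Theorem 3.2 applies. ∎

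**Corollary 3.5.** *Under the hypotheses of Theorem 3.3, let $c_1,\dots,c_k\in\mathbb Z^2$ be far enough apart, depending on $k$. The $k$-means in $(\mathbb Z^2,T)$ of the uniform measure on $\bigcup_i(nc_i+\mathbb X_n)$ can be labelled $b_n^1,\dots,b_n^k$ so that the vectors $(b_n^i-nc_i)/(\varepsilon_nn)^{4/7}$ converge jointly to independent copies of $\xi_0^*$.*

*Proof.* Comparison with the centers $nc_i$ shows that an optimal set has a center within $C\sqrt k\,n$ of each cluster. These centers are distinct, and each serves exactly its own cluster. So each is the Fréchet mean of that cluster. By the previous proof, it equals w.o.p. the directed barycenter, which depends only on the environment in $nc_i+\Lambda_n$. These boxes are disjoint. ∎

### 3.3. The first passage ball

We finally consider the random region studied in [12], the ball $\mathcal B(n)=\{y:T(0,y)<n\}$ with its uniform measure.

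**Theorem 3.6.** *Let $n^{-1+\delta}\le\varepsilon_n\le n^{-1/2}(\log n)^{-C_1}$ for some $\delta>0$. The Fréchet mean of $(\mathcal B(n),T)$, divided by $(\varepsilon_nn)^{4/7}$, converges in law to the minimizer of $2|\xi|^2-W(\xi)$. Here $W$ is the centered Gaussian field with stationary increments and*
$$\operatorname{Var}W(\xi)=\frac{32}{27\sqrt\pi}\int_{S^1}\frac{\big(\sqrt{|u_1|}+\sqrt{|u_2|}\big)^3}{|u|_1^4}\,|\det(\xi,u)|^{1/2}\,du.$$

*Proof.* Let $D$ be the open unit $\ell^1$ ball. Then $Q_0=8I$ and $\rho_{f_0}(u)=1/(3|u|_1^2)$, so the claimed limit is $\xi_0^*$.

Let $\mathbb Y_n=\{y\in\Lambda_n:N(y)<n\}$, a symmetric set containing $\mathbb X_n$. Since $\varepsilon_n\sqrt n\to0$, each unit step away from the origin increases $N$ by $1+o(1)$. In particular the rows and columns of $\mathbb Y_n$ are intervals, and $N\ge n$ on the boundary of $\Lambda_n$.

By Lemma 3.4, w.o.p. $T(0,y)=N(y)+o(1)$ on $\Lambda_n$. So $\mathcal B(n)\subset\Lambda_n$, and $\mathcal B(n)$ differs from $\mathbb Y_n$ in $O(n)$ points. By the triangle inequality, summing over $\mathbb Y_n$ instead of $\mathcal B(n)$ changes $F_n(x)-F_n(0)$ by $O(n^2|x|)$, which is negligible in (3.4).

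The set $\mathbb Y_n\setminus\mathbb X_n$ has $o(n)$ points in each row and column. So (3.1) and Step 2 of the proof of Theorem 3.2 apply to $\mathbb Y_n$, with the same limit $f_0$. The deterministic term acquires the even function
$$P(x)=\sum_{y\in\mathbb Y_n\setminus\mathbb X_n}h(y-x).$$

We claim that the second differences of $P$ are $o(n^2)$. Write $h(z)=|z|_1^2+e(z)$. The second differences of $|z|_1^2$ are $O(n)$ next to the axes and $O(1)$ elsewhere, so this part contributes $o(n^2)$. By (2.3), the first differences of $e$ are $O(\varepsilon_nn^{3/2})=o(n)$. The set $\mathbb Y_n\setminus\mathbb X_n$ differs from its unit translates in $O(n)$ points, so summation by parts shows that $e$ also contributes $o(n^2)$.

Since $P$ is even, $P(x)-P(0)=o(n^2|x|^2)$. Thus (3.4) still holds, and the minimizer over $\Lambda_n$ has the stated limit. It lies in $\mathcal B(n)$ with probability tending to one. ∎

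**Remark 3.7.** In [12, Section 3.5], uniqueness of the Fréchet mean of the limit shape is tied to strict convexity. In fact it holds for the unit ball of every norm. The function $\|y-x\|^2+\|y+x\|^2-2\|y\|^2$ is nonnegative, and for $x\ne0$ it is positive near $y=0$. Integrating over the ball shows that $0$ is the only minimizer. So for the passage time laws considered in [12], the barycenter of the ball of radius $t$ is $o(t)$. We conjecture that in the plane its order is $t^{4/7}$.
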